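# A Short Proof of Uniform Convergence for Generalized Nonparametric Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the almost sure uniform convergence rate obtained by Bonhomme and Robin (2008) for their estimator of factor densities. As in their paper, the factors are independent and have nonvanishing characteristic functions, and the loadings are known and satisfy a rank condition. The proof measures sampling error by a single one-dimensional integral, so that Doob's inequality and Tonelli's theorem take the place of empirical process theory. Four moments suffice, and the variance bound improves by a factor of the trimming parameter. The original argument tacitly takes the directions of integration to have sup norm at most one. We allow arbitrary directions by rescaling the trimming condition, and show that the rescaling cannot be omitted in general.

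**JEL codes:** C13, C14.

**Keywords:** Deconvolution, factor models, empirical characteristic function, uniform convergence.

## 1 Introduction

This paper concerns the model $Y=AX$, in which $L$ observed measurements are known linear combinations of $K$ independent latent factors. Bonhomme and Robin (2008, hereafter BR) estimate each factor density by integrating second derivatives of the empirical cumulant generating function and applying a trimmed Fourier inversion. Their main result, Theorem 3, gives an almost sure rate for the uniform error. Our contribution is a short proof of that result.[^1]

The estimator rests on the identification results of Kotlarski (1967) and Székely and Rao (2000), and extends the estimator of Li and Vuong (1998) for two repeated measurements. To analyze it, BR first prove a uniform law of large numbers on expanding cubes of $\mathbb R^L$. This takes covering numbers, an exponential inequality, a truncation of sample moments and the Borel–Cantelli lemma. They then carry the error through a sequence of ratios.

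The closest later work deals with two repeated measurements and with estimators based on first derivatives. Comte and Kappus (2015) bound the mean integrated squared error of a regularized Li–Vuong estimator. Kurisu and Otsu (2022) obtain uniform rates from a maximal inequality for the multivariate empirical characteristic function process (see Neumann and Reiß, 2009, for the univariate case). Chen and Zhang (2024) sharpen those rates. We do not try to match the rates available in that special model.

Our starting point is that no uniform law of large numbers is needed. The estimator only integrates empirical quantities along finitely many lines, so it is enough to control the *integral* of the sampling error along these lines. By Tonelli's theorem, this can be done one frequency at a time. The denominator must be controlled uniformly, but the same integral does that too, because it already contains the error in the derivative of the denominator. One application of the mean value inequality then handles all the ratios.

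Two ingredients have precedents in the risk bounds of Comte and Kappus (2015): they also integrate errors over frequencies, and they also keep the target characteristic function as a factor in the error. The dyadic use of a maximal inequality is a textbook device from proofs of the strong law.

Sections 2 and 3 recall the model and the estimator. Section 4 states the results and Section 5 concludes. Appendices A to C contain the proof of the rate. Appendix D converts it to the exact form displayed by BR, and Appendix E gives a counterexample concerning the directions of integration.

[^1]: All theorem numbers and comments refer to the 2008 working paper. The journal version, Bonhomme and Robin (2010), imposes stronger moment conditions.

## 2 Identifying restrictions

### 2.1 Model and assumptions

Let $Y=AX$, where $A=[a_{\ell k}]$ is a known $L\times K$ matrix with columns $A_1,\dots,A_K$. The factors $X_1,\dots,X_K$ are independent, with zero means and finite variances. We write $\varphi$ for characteristic functions and $|\cdot|$ for the largest modulus of the entries of a vector or matrix. The following two assumptions of BR hold throughout.

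**Assumption A1** *None of the functions $\varphi_{X_1},\dots,\varphi_{X_K}$ has a real zero.*

**Assumption A2** *The matrix $Q$ with rows $(a_{\ell1}a_{m1},\dots,a_{\ell K}a_{mK})$, $\ell\le m$, has full column rank.*

We fix a factor $k$, and denote by $Q_k^-$ the $k$th row of a left inverse of $Q$.

### 2.2 Cumulant generating functions

By A1, $\varphi_Y$ and $\varphi_{X_l}$ have continuous logarithms $\kappa_Y$ and $\kappa_{X_l}$ that vanish at the origin. Independence gives

$$\kappa_Y(t)=\sum_{l=1}^K\kappa_{X_l}(t^{\mathrm T}A_l).\tag{1}$$

Let $\nabla^2$ denote the vector of the derivatives $\partial^2_{\ell m}$, $\ell\le m$. Differentiating (1) twice gives $Q_k^-\nabla^2\kappa_Y(t)=\kappa_{X_k}''(t^{\mathrm T}A_k)$.

Fix directions $t_1,\dots,t_p\in\mathbb R^L$ with $t_j^{\mathrm T}A_k=1$, and weights $w_j\ge0$ that sum to one. Since $\kappa_{X_k}(0)=\kappa_{X_k}'(0)=0$,

$$\kappa_{X_k}(\tau)=\sum_{j=1}^p w_j\int_0^\tau\!\!\int_0^u Q_k^-\nabla^2\kappa_Y(vt_j)\,dv\,du.\tag{2}$$

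## 3 The estimator

### 3.1 Characteristic functions

Let $\mathbb E_N$ denote the average over the first $N$ terms of an i.i.d. sequence of copies of $Y$, and let $\widehat\varphi_Y(t)=\mathbb E_Ne^{it^{\mathrm T}Y}$. With $Z=\big(1,(iY_\ell)_\ell,(-Y_\ell Y_m)_{\ell\le m}\big)$, put

$$\Phi(t)=\mathbb E\big[Ze^{it^{\mathrm T}Y}\big]=(\varphi_Y,\nabla\varphi_Y,\nabla^2\varphi_Y)(t),\qquad
\widehat\Phi(t)=\mathbb E_N\big[Ze^{it^{\mathrm T}Y}\big]=(\widehat\varphi_Y,\nabla\widehat\varphi_Y,\nabla^2\widehat\varphi_Y)(t).$$

Then $\nabla^2\kappa_Y=R(\Phi)$, where

$$R_{\ell m}(a,b,c)=\frac{c_{\ell m}}{a}-\frac{b_\ell b_m}{a^2}.\tag{3}$$

BR's estimator of $\varphi_{X_k}$ is $\widehat\varphi_{X_k}=\exp\widehat\kappa_{X_k}$, with

$$\widehat\kappa_{X_k}(\tau)=\sum_{j=1}^p w_j\int_0^\tau\!\!\int_0^u Q_k^-R\big(\widehat\Phi(vt_j)\big)\,dv\,du.\tag{4}$$

### 3.2 Density functions

Given a trimming parameter $T_N\to\infty$, the density estimator is

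$$\widehat f_{X_k}(x)=\frac1{2\pi}\int\varphi_H\Big(\frac v{T_N}\Big)e^{-ivx}\,\widehat\varphi_{X_k}(v)\,dv.\tag{5}$$

Here $\varphi_H$, the Fourier transform of a kernel, is bounded and vanishes outside $[-1,1]$. We assume one of the following:

- The kernel has finite order $q$, so that $1-\varphi_H(u)\sim c_Hu^q$ as $u\to0$, with $c_H\ne0$.
- $\varphi_H=1$ near zero, as for the sinc kernel $\varphi_H=\mathbf 1_{[-1,1]}$.

These two cases cover all the kernels in BR.

## 4 Asymptotic properties

All proofs are in the appendix. Constants in almost sure $O(\cdot)$ statements may depend on the sample path.

### 4.1 Characteristic functions

The analysis involves two quantities, the smallest population denominator and the integrated sampling error:

$$\mu(T)=\min_j\min_{|v|\le T}|\varphi_Y(vt_j)|\in(0,1],\qquad
\Delta_N(T)=\sum_{j=1}^p\int_{-T}^T\big|\widehat\Phi(vt_j)-\Phi(vt_j)\big|\,dv.$$

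**Lemma 1** *Let $\mathbb E|Y|^4<\infty$ and $0<r<1/2$. Almost surely, there is a finite $C$ such that*

$$\Delta_N(T)\le C\,TN^{-r}\qquad\text{whenever }1\le T\le N.$$

The lemma leads to a bound on the relative error of $\widehat\varphi_{X_k}$.

**Theorem 2** *Let $\mathbb E|Y|^4<\infty$ and $0<r<1/2$. Let $T_N\to\infty$ be such that*

$$\delta_N\equiv\frac{T_N^2}{\mu(T_N)^3}\,N^{-r}\to0.$$

*Then, almost surely, $\widehat\varphi_{X_k}$ is well defined on $[-T_N,T_N]$ for large $N$, and*

$$\sup_{|\tau|\le T_N}\left|\frac{\widehat\varphi_{X_k}(\tau)}{\varphi_{X_k}(\tau)}-1\right|=O(\delta_N).$$

### 4.2 Density functions

Because the error is relative, Fourier inversion costs no further power of $T_N$.

**Theorem 3** *In addition to the conditions of Theorem 2, let $\varphi_{X_k}$ be integrable, and let $f_{X_k}$ be the continuous density of $X_k$. Then, almost surely,*

$$\sup_x\big|\widehat f_{X_k}(x)-f_{X_k}(x)\big|\le O(\delta_N)+\frac1{2\pi}\int\Big|1-\varphi_H\Big(\frac v{T_N}\Big)\Big|\,|\varphi_{X_k}(v)|\,dv,\tag{6}$$

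*and the right-hand side tends to zero.*

BR express their result through envelopes. These are integrable functions $g_X,g_Y,h:\mathbb R^+\to(0,1]$, with $g_X$ and $g_Y$ decreasing, such that outside bounded sets

$$|\varphi_X(\tau)|\ge g_X(|\tau|),\qquad|\varphi_Y(t)|\ge g_Y(|t|),\qquad|\varphi_{X_k}(v)|\le h(|v|).$$

Their proof uses $g_Y(s)=g_X(L|A|s)$, but any choice is allowed here. Put

$$B_N=\int\Big|1-\varphi_H\Big(\frac v{T_N}\Big)\Big|\,h(|v|)\,dv,\qquad\lambda=\max(1,|t_1|,\dots,|t_p|).$$

**Corollary 4 (BR's Theorem 3)** *Suppose that such envelopes exist and that $\mathbb E|Y|^{2J}<\infty$ for some $J\ge2$. Let $0<\gamma<\frac12(1-\frac1J)$ and $\varepsilon_N=N^{-\frac12(1-\frac1J)+\gamma}$. Let $T_N\to\infty$ satisfy*

$$\frac{T_N^3}{g_Y(\lambda T_N)^3}\,\varepsilon_N\to0.\tag{7}$$

*Then, almost surely, $\widehat f_{X_k}\to f_{X_k}$ uniformly, and both of the following bounds hold:*

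$$\sup_x\big|\widehat f_{X_k}(x)-f_{X_k}(x)\big|=\frac{T_N^2}{g_Y(\lambda T_N)^3}\,O(\varepsilon_N)+O(B_N),\tag{8}$$

$$\sup_x\big|\widehat f_{X_k}(x)-f_{X_k}(x)\big|=\frac{T_N^3}{g_X(T_N)^3}\,O(\varepsilon_N)+O(B_N).\tag{9}$$

We give two bounds because BR's proof and statement differ slightly. Their proof arrives at (8) with $\lambda=1$ and with $T_N^3$ in place of $T_N^2$. Their statement displays (9). The difference is immaterial when $g_X$ has a power tail and $g_Y$ is chosen as they choose it. In general, however, $g_X(T_N)$ can be much larger than $g_Y(T_N)$. Bound (8) is a direct translation of Theorem 3, and Appendix D.2 supplies the additional step that (9) requires.

Theorem 3 also improves on BR's result in three ways:

- Four moments allow every exponent $r<1/2$, where BR obtain $r<1/4$.
- The variance term is smaller by a factor $T_N$.
- Consistency needs no additional condition on $h$.

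For example, let $g_Y(s)=s^{-\beta}$ and $h(s)=s^{-\alpha}$ for large $s$, with $\beta\ge\alpha>1$, and use the sinc kernel. Then $T_N=N^{r/(1+3\beta+\alpha)}$ gives the rate $N^{-r(\alpha-1)/(1+3\beta+\alpha)}$ in (6).

### 4.3 Directions of integration

The estimator evaluates $\widehat\Phi$ at frequencies as large as $T_N|t_j|$, which is why $\lambda$ appears in (7). BR write (7) without $\lambda$, and step (v) of their Appendix B bounds these frequencies by $T_N$. This amounts to assuming $\lambda=1$. Their recommended direction $t^*=A_k/(A_k^{\mathrm T}A_k)$ has $\lambda=1$ whenever $A_k^{\mathrm T}A_k\ge1$, as in all their examples. The value of $\lambda$ is also irrelevant when $g_Y$ has a power tail. In general, however, it cannot be dropped.

**Proposition 5** *If $\lambda$ is deleted from (7), then (9) can fail, even in probability. This happens in a model with $L=2$, $K=3$, $g_Y=g_X$, the direction $t^*$ and the sinc kernel.*

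## 5 Conclusion

Under BR's assumptions, the uniform rate of the generalized deconvolution estimator follows from a second-moment bound at each fixed frequency. The estimator's own integrals provide the uniformity. We make no claim that the resulting rate is optimal, and we have not treated estimated factor loadings.

# APPENDIX

## A Proof of Lemma 1

It suffices to treat one direction $t_j$. Let $\eta=(1/2-r)/2$ and $\sigma^2=\sum_s\mathbb E|Z_s|^2<\infty$. For fixed $v$, the vector $S_N(v)=N(\widehat\Phi-\Phi)(vt_j)$ is a sum of $N$ centered i.i.d. terms, so $|S_N(v)|$ is a nonnegative submartingale. Doob's $L^2$ inequality gives

$$\mathbb E\max_{N\le n}|S_N(v)|^2\le4\,\mathbb E|S_n(v)|^2\le4n\sigma^2.$$

Let $M(v)=\sup_N|S_N(v)|/N^{1/2+\eta}$. Splitting the range of $N$ into blocks $2^n\le N<2^{n+1}$, we get

$$\mathbb EM(v)\le\sum_{n\ge0}2^{-n(1/2+\eta)}\cdot2\sigma\,2^{(n+1)/2}<\infty.$$

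This bound does not depend on $v$. By Tonelli's theorem, $U=\int M(v)(1+|v|)^{-1-\eta}\,dv$ has finite mean, so it is almost surely finite. For $1\le T\le N$,

$$\frac1N\int_{-T}^T|S_N(v)|\,dv\le N^{-1/2+\eta}\,(2T)^{1+\eta}\,U\le4U\,TN^{-r}.\qquad\blacksquare$$

## B Proof of Theorem 2

Write $T=T_N$, $\mu=\mu(T_N)$ and $\Delta=\Delta_N(T_N)$. Fix a sample path on which Lemma 1 holds and $\mathbb E_N|Z|$ is bounded. By the strong law, almost every path qualifies. Since $\delta_N\to0$, we eventually have $1\le T\le N$, and so $\Delta=O(TN^{-r})=o(\mu)$.

**(i) The denominator.** The function $v\mapsto(\widehat\varphi_Y-\varphi_Y)(vt_j)$ vanishes at zero, and its derivative has modulus at most $L|t_j|\,|(\widehat\Phi-\Phi)(vt_j)|$. Hence, for large $N$,

$$\sup_{|v|\le T}\big|(\widehat\varphi_Y-\varphi_Y)(vt_j)\big|\le L|t_j|\,\Delta\le\mu/2.\tag{B1}$$

**(ii) The ratios.** Let $|v|\le T$. On the segment joining $\Phi(vt_j)$ to $\widehat\Phi(vt_j)$, all coordinates are bounded by $\max(\mathbb E|Z|,\mathbb E_N|Z|)=O(1)$. By (B1), the first coordinate has modulus at least $\mu/2$ there. The partial derivatives of (3) are therefore $O(\mu^{-3})$ on the segment, uniformly in $v$, and the mean value inequality gives

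$$\int_{-T}^T\big|R(\widehat\Phi(vt_j))-R(\Phi(vt_j))\big|\,dv=O(\Delta/\mu^3).\tag{B2}$$

**(iii) Integration.** Subtracting (2) from (4) and using (B2),

$$\sup_{|\tau|\le T}\big|\widehat\kappa_{X_k}(\tau)-\kappa_{X_k}(\tau)\big|=O(T\Delta/\mu^3)=O(\delta_N).$$

The theorem follows, because $\widehat\varphi_{X_k}/\varphi_{X_k}=\exp(\widehat\kappa_{X_k}-\kappa_{X_k})$ and $|e^z-1|\le2|z|$ for $|z|\le1$. $\blacksquare$

## C Proof of Theorem 3

By (5) and Fourier inversion, for every $x$,

$$2\pi\big|\widehat f_{X_k}(x)-f_{X_k}(x)\big|\le\sup|\varphi_H|\int_{-T}^T\big|\widehat\varphi_{X_k}(v)-\varphi_{X_k}(v)\big|\,dv+\int\big|1-\varphi_H(v/T)\big|\,|\varphi_{X_k}(v)|\,dv.$$

By Theorem 2, the first term is $O(\delta_N)\int|\varphi_{X_k}|=O(\delta_N)$. The second tends to zero by dominated convergence. $\blacksquare$

## D Proof of Corollary 4

### D.1 Consistency and the bound (8)

The function $|\varphi_Y|$ is bounded away from zero on bounded sets, and $g_Y$ decreases to zero. Hence $\min_{|t|\le s}|\varphi_Y(t)|\ge g_Y(s)$ for large $s$, and so $\mu\ge g_Y(\lambda T)$ for large $N$. Theorem 3 therefore applies with $N^{-r}=\varepsilon_N$. It gives consistency and the first term of (8).

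It remains to compare the integral in (6) with $B_N$. Choose $v_0>0$ such that $|\varphi_{X_k}(v)|\le h(|v|)$ for $|v|\ge v_0$. That range contributes at most $B_N$. If $\varphi_H=1$ near zero, the range $|v|<v_0$ eventually contributes nothing. For a kernel of order $q$, it contributes $O(T^{-q})$. This is $O(B_N)$, because the interval $[v_0,2v_0]$ alone contributes at least a positive multiple of $T^{-q}$ to $B_N$. $\blacksquare$

### D.2 The bound (9)

We show that the variance term is $O(T\varepsilon_N^{1/3})$, and then that this quantity is dominated by the right-hand side of (9).

**(i)** We first claim that

$$\int_{-T}^T|\nabla\kappa_Y(vt_j)|^2\,dv=O(T/\mu).\tag{D1}$$

By (1), $\nabla\kappa_Y(vt_j)$ is a fixed linear combination, with vector coefficients, of the functions $\chi_l'/\chi_l$, where $\chi_l(v)=\varphi_{X_l}(vt_j^{\mathrm T}A_l)$. Factors with $t_j^{\mathrm T}A_l=0$ drop out, as $\kappa'_{X_l}(0)=0$. On $[-T,T]$ we have $|\chi_l(v)|\ge|\varphi_Y(vt_j)|\ge\mu$.

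Let $u$ be the real or imaginary part of $\chi_l$. Then $2|\chi_l|^2\ge u^2+\mu^2$, and $u'$ and $u''$ are bounded. Integration by parts gives

$$\int_{-T}^T\frac{u'^2}{u^2+\mu^2}\,dv=\frac1\mu\Big[u'\arctan\frac u\mu\Big]_{-T}^T-\frac1\mu\int_{-T}^Tu''\arctan\frac u\mu\,dv=O(T/\mu),$$

which proves (D1).

**(ii)** Write $(a,b,c)=\Phi(vt_j)$ and $(\widehat a,\widehat b,\widehat c)=\widehat\Phi(vt_j)$. By (B1), $|\widehat a-a|\le|a|/2$. Changing first $a$ and then $(b,c)$ in (3) gives

$$\big|R(\widehat\Phi)-R(\Phi)\big|\le C\,\frac{|\widehat\Phi-\Phi|}{\mu^2}+C\,|\widehat a-a|\,\frac{|b|^2}{|a|^3}.$$

Here $|\widehat a-a|=O(\Delta)$ and $|b|^2/|a|^3\le|\nabla\kappa_Y(vt_j)|^2/\mu$. By (D1), the left-hand side of (B2) is therefore $O(T\Delta/\mu^2)$. Using this bound in step (iii) of Appendix B, we may replace $\delta_N$ in (6) by

$$\frac{T^3\varepsilon_N}{\mu^2}=T\varepsilon_N^{1/3}\Big(\frac{T^3\varepsilon_N}{\mu^3}\Big)^{2/3}=O\big(T\varepsilon_N^{1/3}\big).$$

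The last step uses (7).

**(iii)** The second derivative of $\varphi_{X_k}$ is bounded by $\mathbb EX_k^2$. So, for $s\ge0$,

$$|\varphi_{X_k}(T)|\le2|\varphi_{X_k}(T+s)|+|\varphi_{X_k}(T+2s)|+s^2\,\mathbb EX_k^2.$$

For large $N$ we have $\int_T^\infty|\varphi_{X_k}|\le B_N$. Evaluating $\varphi_X$ on the $k$th axis also gives $g_X(T)\le|\varphi_{X_k}(T)|$. Averaging the last display over $s\in[0,B_N^{1/3}]$ thus yields $g_X(T)=O(B_N^{2/3})$, an inequality of Landau–Kolmogorov type. Since $x^{1/3}y^{2/3}\le x+y$ for $x,y\ge0$,

$$T\varepsilon_N^{1/3}=\Big(\frac{T^3\varepsilon_N}{g_X(T)^3}\Big)^{1/3}g_X(T)=O\Big(\frac{T^3\varepsilon_N}{g_X(T)^3}+B_N\Big).$$

Together with the bias bound of D.1, this proves (9). $\blacksquare$

## E Proof of Proposition 5

We use Le Cam's two-point argument, with the standard randomization over an infinite sequence of perturbations.

**(i) The model.** Let $k=1$ and

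$$Y_1=\tfrac1{32}X_1+\tfrac12X_2,\qquad Y_2=\tfrac1{32}X_1+\tfrac12X_3,$$

with $X_2$ and $X_3$ standard normal. Then A2 holds, $L|A|=1$ and $t^*=(16,16)^{\mathrm T}$.

Let $\psi$ be the density proportional to $(\sin(x/6)/x)^6$. It has four moments, and its characteristic function $\varphi_\psi$ is nonnegative and vanishes outside $(-1,1)$. For $\theta\in\{0,1\}^{\mathbb N}$, give $X_1$ the symmetric density

$$f_\theta(x)=\frac{e^{-x^2/2}}{2\sqrt{2\pi}}+\frac{\psi(x)}2\Big(1+\sum_{n\ge1}\theta_ne^{-n^2}\cos nx\Big).$$

Its characteristic function is

$$\tfrac12e^{-v^2/2}+\tfrac12\varphi_\psi(v)+\sum_{n\ge1}\theta_n\rho_n(v),\qquad\rho_n(v)=\tfrac14e^{-n^2}\big[\varphi_\psi(v-n)+\varphi_\psi(v+n)\big].$$

This is at least $\frac12e^{-v^2/2}$ everywhere, and at most $e^{-v^2/2}$ for large $|v|$. Since $|A^{\mathrm T}t|\le|t|$, we may take $g_X(s)=g_Y(s)=\frac12e^{-3s^2/2}$ and $h(s)=e^{-s^2/2}$.

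Choose $J=2$, $\gamma=1/20$ and $T_N=\frac15\sqrt{\ln N}$. Then $T_N^3\varepsilon_N/g_X(T_N)^3=8T_N^3N^{-1/50}$, and the sinc kernel gives $B_N=O(N^{-1/50})$. So (7) holds with $\lambda$ deleted, and (9) would make the error $o(N^{-1/60})$ for every $\theta$.

**(ii) Nearby distributions.** Let $\theta'$ be $\theta$ with its $n$th digit switched. Then $|f_\theta(0)-f_{\theta'}(0)|=2d_n$, where $d_n=\psi(0)e^{-n^2}/4$.

Observing $Y$ is equivalent to observing $X_1+8(X_2+X_3)$ and the independent variable $X_2-X_3$, whose law does not involve $\theta$. The switch changes the density of the first variable by a function $F$ with Fourier transform $\pm\rho_n(v)e^{-64v^2}$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\|F\|_1\le C\big(\|F\|_2+\|xF\|_2\big)=O\big(ne^{-64(n-1)^2}\big).$$

Hence the laws of samples of size $N_n=\lceil e^{60n^2}\rceil$ under $\theta$ and $\theta'$ are at total variation distance at most $N_n\|F\|_1=o(1)$, uniformly in $\theta$.

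**(iii) The contradiction.** Let $\pi_n(\theta)$ be the probability under $\theta$ that, at sample size $N_n$, the estimate $\widehat f_{X_1}(0)$ is defined and lies at distance less than $d_n$ from $f_\theta(0)$. The events associated with $\theta$ and $\theta'$ are disjoint, so $\pi_n(\theta)+\pi_n(\theta')\le1+o(1)$, uniformly in $\theta$.

If the digits of $\theta$ are drawn as independent fair coins, the mean of $\pi_n(\theta)$ is thus at most $1/2+o(1)$. But if the error were $o(N^{-1/60})$ in probability for every $\theta$, then $\pi_n(\theta)\to1$ for every $\theta$, and the mean would tend to one by dominated convergence. So (9) fails for some $\theta$. $\blacksquare$
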